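# Sharp step-size conditions for strong convergence of the parallel projected subgradient method for linear split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonsummable, square-summable step sizes $\beta_n$ make the parallel projected subgradient method of Gebrie and Wangkeeree converge in norm on linear problems. The bifunctions of the subgradient step come from linear firmly nonexpansive operators on the whole space and are averaged with fixed weights. The other constraints come from orthogonal projections. Put $S_n=3+\sum_{k<n}\beta_k$ and $R_n=\sum_{k\ge n}\beta_k^2$. We show that norm convergence fails for some such problem whenever $\sum_nR_n/(S_n\log S_n)^2<\infty$. Conversely, for regular steps such that $R_n/(\beta_nS_n\log S_n)$ is comparable to a monotone sequence, divergence of this series guarantees norm convergence. Thus the steps $n^{-p}$, $1/2<p\le1$, can fail, and the steps $n^{-1/2}\exp(-(\log\log n)^q)$, $q>1$, always succeed exactly when $q\le2$. If a fixed point constraint may be given by any linear contraction, all these steps can fail. Yet a thinned subsequence of $n^{-p}$, $1/2<p<1$, always succeeds for two operators with suitable constant parameters.

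*AMS Mathematics Subject Classification (2010):* 47J25; 47H09; 90C25; 65K10.

*Key words and phrases:* split equilibrium problem; projected subgradient method; firmly nonexpansive operator; strong convergence; step size

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $D\subset H_2$ be closed and convex. For a bifunction $f$ on $C$, write $\mathrm{SEP}(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. Given finitely many bifunctions $f_i,g_j$ and nonexpansive mappings $U_{i'},V_{j'}$, the split system studied in [5] asks for $x$ such that

$$x\in\bigcap_{i'}\mathrm{Fix}\,U_{i'}\cap\bigcap_i\mathrm{SEP}(f_i,C),\qquad Ax\in\bigcap_{j'}\mathrm{Fix}\,V_{j'}\cap\bigcap_j\mathrm{SEP}(g_j,D).\tag{1.1}$$

We denote its solution set by $\Gamma$.

Santos and Scheimberg [12] treated one equilibrium problem in finite dimensions by projected subgradient steps whose sizes satisfy

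$$\sum_n\beta_n=\infty,\qquad\sum_n\beta_n^2<\infty.\tag{1.2}$$

Anh and Muu [1] added a fixed point constraint, and Hieu [7] considered systems. Gebrie and Wangkeeree [5] extended the method to (1.1) and stated in [5, Theorem 3.6] that it converges strongly.

Their proof infers strong convergence from a weak cluster point $p$ for which $\|x_n-p\|$ converges. This inference is not valid in infinite dimensions. With zero bifunctions the method contains Mann's iteration, so the example of Genel and Lindenstrauss [6] refutes the statement for nonlinear mappings. That example says nothing about linear data, which are the kind used to illustrate the method in [5].

For linear data there is good reason to expect strong convergence. A simple instance of the method is

$$x_{n+1}=(I-\mu A^*A)(I-\alpha_nQ)x_n,\tag{1.3}$$

where $Q$ is linear and firmly nonexpansive and $\alpha_n$ is a multiple of $\beta_n$. For constant $\alpha_n$, it converges strongly by the theorem of Baillon, Bruck and Reich [3]. For $A=0$, Bartz, Bauschke and Gao [4] recently proved strong convergence with all nonsummable steps in $(0,1]$. Thao [13] treats the Landweber factor alone with variable steps. These results concern a single operator, whereas (1.3) uses two noncommuting operators on different time scales.

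For related penalty schemes with a general monotone operator, Attouch, Czarnecki and Peypouquet [2] prove weak ergodic convergence. Norm divergence of a linear iteration is known for three projections applied in a specially designed order [10]. In (1.3), however, the order is fixed.

We therefore ask: *for which step sizes satisfying (1.2) does the method converge strongly on every linear problem?* To our knowledge, this question has not been considered. For the data and parameters specified in Section 3, the answer is governed by the series

$$\mathcal S(\beta)=\sum_{n=1}^\infty\frac{R_n}{(S_n\log S_n)^2},\qquad S_n=3+\sum_{k<n}\beta_k,\qquad R_n=\sum_{k\ge n}\beta_k^2.\tag{1.4}$$

If $\mathcal S(\beta)<\infty$, strong convergence fails already for (1.3), with no regularity assumption on the steps (Theorem 3.7). Under the regularity and monotonicity assumptions of Corollary 3.8, $\mathcal S(\beta)=\infty$ is necessary and sufficient for strong convergence of the full method on all these problems. The boundary lies strictly inside the class (1.2). For instance, $1/(\sqrt n\log n)$ succeeds, while $1/n$ and $n^{-2/3}$ do not.

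Several tools are borrowed. Comparing a trajectory with its time shifts goes back to [3], and selecting times of small dissipation to Jones [9]. We also use a standard Littlewood–Paley estimate. Making the iterates follow a curve that leaves every compact set is the idea behind the nonlinear examples of [6] and Hundal [8].

Section 2 collects four lemmas. Section 3 proves the convergence theorem and the counterexample, and then turns to general linear contractions.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constant may depend on the data and the parameter sequences, but not on running indices or times. A linear operator $B$ is *firmly nonexpansive* if $\langle Bx,x\rangle\ge\|Bx\|^2$ for all $x$, or equivalently if $\|I-2B\|\le1$.

**Lemma 2.1.** *Let $B$ be linear and firmly nonexpansive. Then so is $B^*$, and $\ker B^*=\ker B$. For $\lambda\in[0,1]$ and all vectors $c,d$,*

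$$\|d-\lambda Bd\|^2\le\|d\|^2-\lambda\langle Bd,d\rangle,\qquad\|d-\lambda B(d-c)\|^2\le\|d\|^2+\lambda\|c\|^2.$$

*Proof.* We have $\|I-2B^*\|\le1$. Hence both $\|Bx\|^2$ and $\|B^*x\|^2$ are at most $\langle Bx,x\rangle$, and the kernels agree. The first inequality follows by expanding the square. For $q=B(d-c)$ we have $\langle q,d\rangle\ge\|q\|^2+\langle q,c\rangle$, so

$$\|d-\lambda q\|^2\le\|d\|^2-\lambda\|q\|^2-2\lambda\langle q,c\rangle\le\|d\|^2+\lambda\|c\|^2.\qquad\square$$

The next lemma is a linear form of Minty's correspondence [11].

**Lemma 2.2.** *If $\langle z_n,e_m\rangle+\langle e_n,z_m\rangle=0$ for all $m,n$, then there is a linear firmly nonexpansive $B$ with $B(e_n+z_n)=z_n$ for all $n$.*

*Proof.* The families $\{e_n+z_n\}$ and $\{e_n-z_n\}$ have the same Gram matrix. So $e_n+z_n\mapsto e_n-z_n$ extends to an isometry $J$ on the closed span. Set $J=0$ on its orthogonal complement and take $B=(I-J)/2$. $\square$

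Let $\mathcal H=L^2(\mathbb R;\mathbb R^2)$. Put $\psi(\xi)=(\sin\pi\xi,\sin2\pi\xi)$ on $[0,1]$ and $\psi=0$ elsewhere. The vectors $e(\theta)=\psi(\cdot-\theta)$ have norm one, and $e(\theta)\perp e(\eta)$ when $|\theta-\eta|\ge1$. Since $\psi$ is continuous and piecewise smooth, the derivative $e'$ exists in $\mathcal H$, has constant norm and is $\frac12$-Hölder continuous.

**Lemma 2.3.**

(a) *We have $\langle e'(\theta),e(\eta)\rangle=\kappa(\theta-\eta)$, where $\kappa\in W^{2,\infty}(\mathbb R)$ is odd and vanishes outside $[-1,1]$.*

(b) *For every compactly supported $F\in W^{2,\infty}(\mathbb R)$ there is $\mathcal DF\in\mathcal H$ with $\langle\mathcal DF,e(\eta)\rangle=F(\eta)$ for all $\eta$ and $\|\mathcal DF\|\lesssim\|F\|_{L^2}+\|F''\|_{L^2}$.*

*Proof.* (a) The inner product $\langle e(\theta),e(\eta)\rangle$ is an even function of $r=\theta-\eta$. Direct integration shows that its derivative on $[0,1]$ is

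$$\kappa(r)=-(1-r)\left(\tfrac\pi2\sin\pi r+\pi\sin2\pi r\right).$$

This vanishes at $0$ and has a double zero at $1$.

(b) Take $\mathcal DF=\big(\frac{F''+\pi^2F}{2\pi},\frac{F''+4\pi^2F}{4\pi}\big)$. After two integrations by parts, the two components contribute $\frac12(F(\eta)+F(\eta+1))$ and $\frac12(F(\eta)-F(\eta+1))$. $\square$

**Lemma 2.4.** *Let $T_n$ be invertible linear contractions on $\mathcal H$, and let $e_n=e(\theta_n)$ with $\theta_n\to\infty$. Suppose that $\varepsilon_n\ge0$ is summable and that, for all large $n$ and all $d$,*

$$\|T_n(e_n+d)-e_{n+1}\|\le(\|d\|^2+\varepsilon_n)^{1/2}+\varepsilon_n.$$

*Then the points $x_1$ for which $x_{n+1}=T_nx_n$ converges in norm form a proper closed subspace.*

*Proof.* They form a closed subspace because the $T_n$ are linear contractions. Take $N$ large and choose $x_1$ so that $x_N=e_N$. By induction,

$$\|x_n-e_n\|\le\Big(\sum_{k=N}^{n-1}\varepsilon_k\Big)^{1/2}+\sum_{k=N}^{n-1}\varepsilon_k\le\tfrac14\qquad(n\ge N).$$

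For each $n\ge N$ and all large $m$, it follows that $\|x_n-x_m\|\ge\sqrt2-\frac12$. $\square$

## 3. Main result

We consider the following data and parameters.

**Condition I**

- (L1) $C=H_1$, $D=H_2$ and $A\ne0$.
- (L2) $f_i(x,y)=\langle Q_ix,y-x\rangle$, where each $Q_i$ is linear and firmly nonexpansive.
- (L3) $g_j(u,v)=\frac12\|\Pi_jv\|^2-\frac12\|\Pi_ju\|^2$, and all $\Pi_j,U_{i'},V_{j'}$ are orthogonal projections.

**Condition 1**

- (C1) $\beta_n\in(0,1]$ satisfies (1.2).
- (C2) $0<\inf\delta_n\le\sup\delta_n<1$, $\inf r_n>0$, $\inf\mu_n>0$ and $\|A\|^2\sup\mu_n<1$.
- (C3) The weights $\xi_i>0$ are fixed and sum to one. The weights $\vartheta_n^{j'}$ are bounded away from zero and sum to one for each $n$.

For these data the diagonal $\epsilon$-subdifferential of $f_i$ at $x$ is $\{Q_ix\}$, and the resolvent of $g_j$ is $I-\frac r{1+r}\Pi_j$. With its normalizing parameter $\rho_n$ set to $1$, Algorithm 3.1 of [5] reads as follows.

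**Algorithm 3.1.** Choose $x_1$ with $\|x_1\|\le1$.

- **Step 1.** Put $y_n=\sum_i\xi_i\big(x_n-\beta_nQ_ix_n/\max\{1,\|Q_ix_n\|\}\big)$.
- **Step 2.** Among the points $\delta_nx_n+(1-\delta_n)U_{i'}y_n$, let $t_n$ be one farthest from $x_n$.
- **Step 3.** Among the points $At_n-\frac{r_n}{1+r_n}\Pi_jAt_n$, let $u_n$ be one farthest from $At_n$.
- **Step 4.** Put $x_{n+1}=t_n+\mu_nA^*(W_nu_n-At_n)$, where $W_n=\sum_{j'}\vartheta_n^{j'}V_{j'}$.

*Remark 3.1.* These data satisfy all the hypotheses of [5]. Each $f_i$ is monotone and affine in $y$. It is concave and continuous in $x$, hence weakly upper semicontinuous. Moreover, $\mathrm{SEP}(f_i,C)=\ker Q_i$. If $Q_ix=0$ and $f_i(y,x)=0$, then $\langle Q_iy,y\rangle=0$ by Lemma 2.1, so $Q_iy=0$. This is the paramonotonicity required in [5]. The conditions on $g_j$ are immediate, and $0\in\Gamma$.

Throughout, we put

$$\alpha_n=(1-\delta_n)\beta_n,\qquad s_n=3+\sum_{k<n}\alpha_k,\qquad\omega_n=\frac{R_n}{\beta_nS_n\log S_n}.$$

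Then $\alpha_n\asymp\beta_n$, $s_n\asymp S_n$ and $\log s_n\asymp\log S_n$. Other notation is local to each subsection.

### 3.1. Step sizes that guarantee strong convergence

In this subsection we assume Conditions I and 1, and that the steps are *regular* in the following sense.

**Condition 2.** There is $b\in[0,1)$ such that $(n/m)^b\lesssim\beta_m/\beta_n\lesssim1$ for all $n\le m$.

We first remove the two selection rules from the analysis. Let $Q=\sum_i\xi_iQ_i$, which is firmly nonexpansive by convexity. Define an operator into a product space by

$$Lx=\big(((I-U_{i'})x)_{i'},\ (\Pi_jAx)_j,\ ((I-V_{j'})Ax)_{j'}\big).$$

Then $\Gamma=\ker Q\cap\ker L$.

**Lemma 3.2.** *The sequence $\|x_n\|$ is nonincreasing, and there are vectors $v_n$ such that*

$$x_{n+1}=x_n-\alpha_nQx_n-L^*v_n,\qquad\sum_nE_n<\infty,$$

*where $E_n=\|v_n\|^2+\|Lx_n\|^2+\alpha_n\langle Qx_n,x_n\rangle$.*

*Proof.* If $\|x_n\|\le1$, then $y_n=x_n-\beta_nQx_n$. Lemma 2.1 and Step 2 give

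$$\|t_n\|^2\le\|x_n\|^2-\alpha_n\langle Qx_n,x_n\rangle-\delta_n(1-\delta_n)\max_{i'}\|x_n-U_{i'}y_n\|^2.$$

Since $\mu_n\|A\|^2\le1$, we also have

$$\begin{aligned}\|x_{n+1}\|^2&\le\|t_n\|^2+\mu_n\big(\|W_nu_n\|^2-\|At_n\|^2\big)\\&\le\|t_n\|^2-\mu_n\sum_{j'}\vartheta_n^{j'}\|(I-V_{j'})u_n\|^2-\mu_n\|At_n-u_n\|^2.\end{aligned}$$

By induction, $\|x_n\|$ is nonincreasing, and all the subtracted terms are summable. Moreover,

$$\|x_n-y_n\|^2\le\beta_n\langle Qx_n,x_n\rangle,\qquad\|At_n-u_n\|=\tfrac{r_n}{1+r_n}\max_j\|\Pi_jAt_n\|.$$

Hence $x_n-y_n$, $x_n-t_n$, $(I-U_{i'})y_n$, $\Pi_jAt_n$ and $(I-V_{j'})u_n$ are square-summable, and so is $Lx_n$. If $i'_n$ is the index selected in Step 2, then

$$x_n-\alpha_nQx_n-x_{n+1}=(1-\delta_n)(I-U_{i'_n})y_n+\mu_nA^*\Big(At_n-u_n+\sum_{j'}\vartheta_n^{j'}(I-V_{j'})u_n\Big).$$

Since $At_n-u_n$ lies in the range of some $\Pi_j$, the right side is $L^*v_n$ with $v_n$ square-summable. $\square$

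We now measure time by the sum of the steps. Let $x(\sigma)$, $\sigma\ge3$, be the piecewise affine curve with $x(s_n)=x_n$. For $\sigma\in[s_n,s_{n+1})$ put

$$\hat x(\sigma)=x_n,\qquad a(\sigma)=\alpha_n,\qquad v(\sigma)=v_n/\alpha_n,\qquad\ell(\sigma)=E_n/\alpha_n.$$

Then $\ell$ is integrable and $x'=-Q\hat x-L^*v$ almost everywhere. Since $\|x_{n+1}-x_n\|^2\lesssim E_n$,

$$\langle Q\hat x,\hat x\rangle\le\ell,\qquad\|v\|^2\le\ell/a,\qquad\|x-\hat x\|^2+\|L\hat x\|^2+\|Lx\|^2\lesssim a\ell\le\ell.\tag{3.1}$$

In particular, $\|x(\sigma)\|$ tends to $r_\infty:=\lim\|x_n\|$.

Summing the inequalities of Condition 2 gives $s_n\asymp n\alpha_n$. Hence $s_m/s_n\gtrsim(m/n)^{1-b}$ for $m\ge n$, and therefore

$$a(\tau)\lesssim a(\sigma)\quad(\sigma\le\tau),\qquad a(\tau)\asymp a(\sigma)\quad(\sigma\le\tau\le4\sigma).\tag{3.2}$$

For a measure $\nu$, write $f^\nu(\tau)=\int f(\tau+\sigma)\,d\nu(\sigma)$. Let $I_j=[2^j,2^{j+1}]$, and let $m_j$ be normalized Lebesgue measure on $I_j$. For $j\ge2$ put

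$$\bar x_j=\int x\,dm_j,\qquad d_j=\int_{I_j}a,\qquad\lambda_j=\int_{2^j}^{2^{j+2}}\ell.$$

Note that $\sum\lambda_j<\infty$. Finally, let $G=(\frac12(Q+Q^*))^{1/2}$ and $z=(G\hat x,Q\hat x,x-\hat x)$, so that $\|z\|^2\lesssim\ell$.

**Lemma 3.3.**

(a) *For $\sigma\le\tau\le\tau'$, we have $|\langle x(\sigma)-x(\tau),x(\tau')\rangle|\lesssim(1+\tau-\sigma)\,\ell(\tau')^{1/2}$.*

(b) *If $\nu$ is a finite signed measure of total mass zero with compact support in $[3,\infty)$, then*

$$\|x^\nu(0)\|^2\le2\int_0^\infty\big(\|z^\nu\|^2+\|v^\nu\|\,\|Lx^\nu\|\big)\,d\tau.$$

(c) *$\sup_{\sigma\in I_j}\|x(\sigma)-\bar x_j\|\to0$ as $j\to\infty$.*

*Proof.* (a) By (3.1), we may replace $x(\tau')$ by $\hat x(\tau')$. We have

$$\langle x(\sigma)-x(\tau),\hat x(\tau')\rangle=\int_\sigma^\tau\big(\langle\hat x(s),Q^*\hat x(\tau')\rangle+\langle v(s),L\hat x(\tau')\rangle\big)\,ds.$$

By Lemma 2.1, (3.1) and (3.2), the integrand is in absolute value $\lesssim(1+\ell(s)^{1/2})\ell(\tau')^{1/2}$. Now use $\int_\sigma^\tau\ell^{1/2}\lesssim(\tau-\sigma)^{1/2}$.

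(b) Choose $\tau_k\to\infty$ with $\ell(\tau_k)\to0$. For fixed $T$, part (a) shows that

$$\|x(\sigma)-x(\tau_k)\|^2=\|x(\sigma)\|^2-\|x(\tau_k)\|^2-2\langle x(\sigma)-x(\tau_k),x(\tau_k)\rangle\to0$$

uniformly for $\sigma\in[\tau_k-T,\tau_k]$. Since $\nu$ has mass zero, $\liminf_{\tau\to\infty}\|x^\nu(\tau)\|=0$. It remains to integrate

$$-\tfrac12\tfrac d{d\tau}\|x^\nu\|^2=\|G\hat x^\nu\|^2+\langle Q\hat x^\nu,(x-\hat x)^\nu\rangle+\langle v^\nu,Lx^\nu\rangle\le\|z^\nu\|^2+\|v^\nu\|\,\|Lx^\nu\|.$$

(c) Let $\nu$ be the difference of the unit masses at $\sigma,\sigma'\in I_j$. By (3.1) and (3.2), the integrand in (b) is $\lesssim\ell(\tau+\sigma)+\ell(\tau+\sigma')$. Thus $\|x(\sigma)-x(\sigma')\|^2\lesssim\int_{2^j}^\infty\ell\to0$. $\square$

The next lemma bounds the quadratic variation of the averages along an arbitrary sequence of scales.

**Lemma 3.4.** *For all integers $2\le j_0<j_1<\cdots$,*

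$$\sum_{i\ge1}\|\bar x_{j_i}-\bar x_{j_{i-1}}\|^2\lesssim1+\sum_{i\ge1}\frac{\lambda_{j_i}}{d_{j_i}}\sum_{l=j_{i-1}}^{j_i}d_l.$$

*Proof.* Put $\nu_i=m_{j_i}-m_{j_{i-1}}$. The Fourier transforms satisfy

$$|\widehat m_{j+1}(\xi)-\widehat m_j(\xi)|\lesssim\min\{2^j|\xi|,\ (2^j|\xi|)^{-1}\}.$$

Hence $\sum_i|\widehat\nu_i|$ is uniformly bounded. By Plancherel's theorem, every square-integrable Hilbert space valued function $f$ on $\mathbb R$ satisfies

$$\sum_i\|f^{\nu_i}\|_{L^2}^2\lesssim\|f\|_{L^2}^2.\tag{3.3}$$

Apply Lemma 3.3(b) to each $\nu_i$ and sum. By (3.3), the terms containing $z$ have a bounded total. We split the other integral at $\tau=2^{j_i}$.

*The range $\tau\ge2^{j_i}$.* If $\tau\in I_l$ and $j_i\le l$, then $f^{\nu_i}(\tau)$ depends only on the restriction of $f$ to $[2^l,2^{l+2}]$. By Cauchy–Schwarz, (3.1), (3.2) and (3.3),

$$\sum_{i:\,j_i\le l}\int_{I_l}\|v^{\nu_i}\|\,\|Lx^{\nu_i}\|\lesssim\Big(\int_{2^l}^{2^{l+2}}\ell/a\Big)^{1/2}\Big(\int_{2^l}^{2^{l+2}}a\ell\Big)^{1/2}\lesssim\lambda_l.$$

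This is summable over $l$.

*The range $\tau\le2^{j_i}$.* Write $j=j_{i-1}$, $J=j_i$ and $\Lambda_i=\int_{2^j}^{2^{J+2}}\ell$. The intervals defining the $\Lambda_i$ have bounded overlap, so $\sum_i\Lambda_i\lesssim1$. We bound $\|v^{\nu_i}\|\,\|Lx^{\nu_i}\|$ by the four averages of

$$\|v(\tau+\sigma)\|\,\|Lx(\tau+\sigma')\|$$

in which each of $\sigma,\sigma'$ runs over $I_j$ or $I_J$.

In three of the four cases, $\tau+\sigma\le2(\tau+\sigma')$. There (3.1) and (3.2) bound the product by a multiple of $\ell(\tau+\sigma)+\ell(\tau+\sigma')$, and its integral is $\lesssim\Lambda_i$.

In the remaining case, $\sigma\in I_J$ and $\sigma'\in I_j$. The average of the first factor is at most

$$2^{-J}\int_{2^J}^{2^{J+2}}(\ell/a)^{1/2}\lesssim(\lambda_J/d_J)^{1/2}.$$

So the contribution of this case is at most a multiple of

$$\Big(\frac{\lambda_J}{d_J}\Big)^{1/2}\int_{2^j}^{2^{J+1}}(a\ell)^{1/2}\le\Big(\frac{\lambda_J}{d_J}\sum_{l=j}^Jd_l\Big)^{1/2}\Lambda_i^{1/2}\le\frac{\lambda_J}{d_J}\sum_{l=j}^Jd_l+\Lambda_i.$$

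Summing over $i$ completes the proof. $\square$

**Theorem 3.5.** *Assume Conditions I, 1 and 2, and suppose that*

$$\sum_{n=1}^\infty\frac{\beta_n}{S_n\log S_n}\,\min_{k\le n}\omega_k=\infty.\tag{3.4}$$

*Then the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $P_\Gamma x_1$.*

*Proof.* Suppose that $\{\bar x_j\}$ is not Cauchy. We derive a contradiction in three steps.

*Step 1: the averages must move each time $\sigma$ is squared.* We claim that there is $c>0$ such that

$$\|\bar x_j-\bar x_J\|\ge c\quad\text{for all large }j\text{ and all }J\ge2j.\tag{3.5}$$

For $l<j$ and $J\ge2j$, averaging Lemma 3.3(a) gives

$$|\langle\bar x_l-\bar x_j,\bar x_J\rangle|\lesssim2^{j-J/2}\lambda_J^{1/2}\le\lambda_J^{1/2}.$$

If (3.5) fails, then $\bar x_j-\bar x_J\to0$ along some pairs with $j\to\infty$ and $J\ge2j$. By Lemma 3.3(c), $\|\bar x_j\|\to r_\infty$. So along these pairs, for each fixed $l$,

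$$\langle\bar x_l,\bar x_J\rangle\to r_\infty^2,\qquad\|\bar x_l-\bar x_J\|^2\to\|\bar x_l\|^2-r_\infty^2.$$

The last limit tends to zero as $l\to\infty$. By the triangle inequality $\{\bar x_l\}$ is then Cauchy, contrary to our assumption.

*Step 2: a sequence of scales with finite quadratic variation.* Put $\varrho_j=\int_{2^j}^\infty a=\sum_{l\ge j}d_l$. It is finite by (1.2), and $\varrho_{j+1}\gtrsim\varrho_j$ by (3.2). Let $b_0=2$, and let $b_{i+1}$ be the least $j$ with $\varrho_j\le\varrho_{b_i}/2$. Then

$$\varrho_{b_{i+1}}\asymp\varrho_{b_i},\qquad\sum_{b_i\le j<b_{i+1}}d_j\ge\varrho_{b_i}/2.$$

Choose $j_i\in[b_i,b_{i+1})$ minimizing $\lambda_j/d_j$. Then

$$\frac{\lambda_{j_i}}{d_{j_i}}\sum_{l=j_{i-1}}^{j_i}d_l\le\frac{2\varrho_{b_{i-1}}}{\varrho_{b_i}}\sum_{b_i\le j<b_{i+1}}\lambda_j\lesssim\sum_{b_i\le j<b_{i+1}}\lambda_j.$$

Lemma 3.4 now yields

$$\sum_i\|\bar x_{j_i}-\bar x_{j_{i-1}}\|^2<\infty.\tag{3.6}$$

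*Step 3: counting the scales.* By (3.5) and (3.6), $j_i<2j_{i-1}$ for large $i$. Let $N_k$ be the number of the $j_i$ in $[8^k,8^{k+1})$. For large $k$, the first of them is less than $2\cdot8^k$ and the last exceeds $4\cdot8^k$. By (3.5) and Cauchy–Schwarz, the terms of (3.6) between these two sum to at least $c^2/N_k$. Hence $\sum_k1/N_k<\infty$, the sum being over large $k$.

Put

$$\omega(\sigma)=\frac{\int_\sigma^\infty a}{a(\sigma)\,\sigma\log\sigma},\qquad\omega^*(\sigma)=\inf_{[3,\sigma]}\omega,\qquad\sigma_k=2^{8^k}.$$

Condition 2 gives $R_{n+1}\asymp R_n$, so $\omega(\sigma)\asymp\omega_n$ on $[s_n,s_{n+1})$. At least $N_k-1$ consecutive $b_i$ lie in $[8^k,8^{k+1})$, and $\omega^*$ is bounded above. Therefore

$$N_k\le2+\log_2\frac{\varrho_{8^k}}{\varrho_{8^{k+1}}}=2+\frac1{\log2}\int_{\sigma_k}^{\sigma_{k+1}}\frac{d\sigma}{\omega(\sigma)\,\sigma\log\sigma}\lesssim\frac1{\omega^*(\sigma_{k+1})}.$$

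Thus $\sum_k\omega^*(\sigma_k)<\infty$. As $\omega^*$ is nonincreasing, $\int_3^\infty\omega^*(\sigma)/(\sigma\log\sigma)\,d\sigma<\infty$. This contradicts (3.4).

So $\{\bar x_j\}$ converges. By Lemma 3.3(c), $x_n$ converges strongly to some $x^*$. Lemma 3.2 gives $Lx_n\to0$ and $\liminf\|Qx_n\|=0$, so $x^*\in\Gamma$. Every increment $x_{n+1}-x_n$ lies in $\operatorname{ran}Q+\operatorname{ran}L^*\subset\Gamma^\perp$. Hence $x^*=P_\Gamma x_1$. $\square$

### 3.2. Step sizes that do not guarantee strong convergence

Condition 2 is not needed in this subsection. Step 1 of the preceding proof suggests moving along the curve $e(\theta)$ with $\theta$ proportional to $\log\log s_n$. We shall make $Q$ drive this motion and $A^*A$ absorb the error caused by slowing it down.

**Lemma 3.6.** *Assume $\mathcal S(\beta)<\infty$ and let $c>0$. Put $\theta_n=2\log\log s_n$ and $e_n=e(\theta_n)$. There are a linear firmly nonexpansive $Q$ on $\mathcal H$, a Hilbert space $H_2$, a nonzero linear $A:\mathcal H\to H_2$ with $\|A\|\le c$, and vectors $z_n,\zeta_n,q_n$ such that*

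$$Q(e_n+z_n)=z_n,\qquad e_{n+1}=e_n-\alpha_nz_n+A^*\zeta_n+q_n,$$

$$\sum_n\big(\alpha_n\|z_n\|^2+\|Ae_n\|^2+\|\zeta_n\|^2+\|q_n\|\big)<\infty.$$

*Proof.* Put $h(\eta)=2\exp(-e^{\eta/2}-\eta/2)$ and $h_n=h(\theta_n)=2/(s_n\log s_n)$. This is the derivative of the concave function $2\log\log s$ at $s_n$, so $0<\theta_{n+1}-\theta_n\le\alpha_nh_n$. By Taylor's formula and the Hölder continuity of $e'$,

$$q_n:=e_{n+1}-e_n-\alpha_nh_ne'(\theta_n)=O(\alpha_ns_n^{-3/2}).$$

This is summable. Our hypothesis says that $\sum_nh_n^2R_n<\infty$.

*Construction of $Q$.* Define

$$F_n(\eta)=(h_n-h(\eta))\,\kappa(\theta_n-\eta)\quad(\eta\le\theta_n),\qquad F_n(\eta)=0\quad(\eta>\theta_n).$$

Both factors vanish at $\theta_n$. Hence $F_n\in W^{2,\infty}$, with support in $[\theta_n-1,\theta_n]$. Put

$$w_n=\mathcal DF_n,\qquad z_n=w_n-h_ne'(\theta_n).$$

For $m\le n$ we have $F_m(\theta_n)=0$. Since $\kappa$ is odd,

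$$\langle z_n,e_m\rangle+\langle e_n,z_m\rangle=F_n(\theta_m)+(h_m-h_n)\kappa(\theta_n-\theta_m)=0.$$

Lemma 2.2 provides $Q$.

On $[\theta_n-1,\theta_n]$ we have $e^{-1/2}\log s_n\le e^{\eta/2}\le\log s_n$. As $e^{-1/2}>3/5$, on this interval

$$h+|h'|+|h''|\lesssim e^{\eta/2}\exp(-e^{\eta/2})\lesssim s_n^{-3/5}.$$

Thus $\|w_n\|+\|z_n\|\lesssim s_n^{-3/5}$, and $\sum\alpha_n\|z_n\|^2\lesssim\sum\alpha_ns_n^{-6/5}<\infty$.

*Construction of $A$.* Let $b(\eta)=\alpha_m/h_m$ on $[\theta_m,\theta_{m+1})$. Then

$$\int_{\theta_m}^{\theta_{m+1}}b\le\alpha_m^2,\qquad\int_{\theta_m}^{\theta_{m+1}}\frac1b\le h_m^2.\tag{3.7}$$

For $w$ in the linear span of the $w_n$, the function $\Phi_w(\eta)=\langle w,e(\eta)\rangle/h(\eta)$ is Lipschitz and compactly supported. Let $H_2$ be the completion of this span in the Hilbert norm

$$\|w\|_*^2=\|w\|^2+\int_{\theta_1}^\infty\frac{\Phi_w'(\eta)^2}{b(\eta)}\,d\eta.$$

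The inclusion of the span in $\mathcal H$ extends to a nonzero contraction $\iota:H_2\to\mathcal H$. Put $A=c\,\iota^*$ and $\zeta_n=\alpha_nw_n/c\in H_2$. Then $A^*\zeta_n=\alpha_nw_n$, which gives the stated recursion for $e_n$.

For $w$ in the span, Cauchy–Schwarz and (3.7) give

$$|\langle w,e_n\rangle|=h_n\Big|\int_{\theta_n}^\infty\Phi_w'\Big|\le h_nR_n^{1/2}\|w\|_*.$$

Hence $\sum\|Ae_n\|^2\le c^2\sum h_n^2R_n<\infty$.

It remains to estimate $\zeta_n$. The function $\gamma=-h'/h$ is positive and increasing. For $r=\theta_n-\eta\in[0,1]$, it follows that $h_n/h(\eta)\le e^{-\gamma(\eta)r}$. Since $|\kappa(r)|\lesssim r$,

$$|\Phi_{w_n}'(\eta)|=\Big|\Big(1-\frac{h_n}{h(\eta)}\Big)\kappa'(r)+\gamma(\eta)\frac{h_n}{h(\eta)}\kappa(r)\Big|\lesssim1+\gamma(\eta)\,r\,e^{-\gamma(\eta)r}\lesssim1.$$

Outside $[\theta_n-1,\theta_n]$ this derivative vanishes. By (3.7),

$$\sum_n\|\zeta_n\|_*^2\lesssim\sum_n\alpha_n^2\Big(1+\sum_{m<n}h_m^2\Big)\le\sum_n\alpha_n^2+\sum_mh_m^2R_m<\infty.\qquad\square$$

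**Theorem 3.7.** *Let $\{\beta_n\}$ satisfy (C1) and $\mathcal S(\beta)<\infty$. Let $\{\delta_n\}$ be bounded away from $0$ and $1$, and $\{\mu_n\}$ bounded away from $0$ and $\infty$. There are data satisfying Condition I, with $\|A\|^2\sup\mu_n<1$ and $\Gamma=\{0\}$, for which Algorithm 3.1 fails to converge strongly for an open dense set of starting points in the unit ball.*

*Proof.* Apply Lemma 3.6 with $c^2\sup\mu_n<1$. Use one object of each kind, namely $Q_1=Q$, $U_1=I$, $\Pi_1=0$ and $V_1=0$. The algorithm becomes

$$x_{n+1}=T_nx_n,\qquad T_n=(I-\mu_nA^*A)(I-\alpha_nQ).$$

Each $T_n$ is a contraction. It is invertible because $\alpha_n<1$ and $\mu_n\|A\|^2<1$.

Given $d$, put $d'=d-\alpha_nQ(d-z_n)$. Then

$$(I-\alpha_nQ)(e_n+d)=e_n-\alpha_nz_n+d',\qquad\|d'\|^2\le\|d\|^2+\alpha_n\|z_n\|^2,\tag{3.8}$$

by Lemma 2.1. The sequence $c_n=A(e_n-\alpha_nz_n)+\zeta_n/\mu_n$ is square-summable, and

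$$T_n(e_n+d)-e_{n+1}=d'-\mu_nA^*(Ad'+c_n)-q_n.$$

Moreover,

$$\begin{aligned}\|d'-\mu_nA^*(Ad'+c_n)\|^2&\le\|d'\|^2-2\mu_n\langle Ad',Ad'+c_n\rangle+\mu_n\|Ad'+c_n\|^2\\&\le\|d'\|^2+\mu_n\|c_n\|^2.\end{aligned}$$

By Lemma 2.4, the starting points with convergent orbits form a proper closed subspace.

Finally, the $T_n$ fix $\Gamma=\ker Q\cap\ker A$ pointwise, and $\Gamma^\perp$ is invariant under $Q$ and $A^*A$. Restricting $Q$ and $A$ to $\Gamma^\perp$ preserves the conclusion and makes the solution unique. $\square$

Combining the two theorems gives the criterion.

**Corollary 3.8.** *Let $\{\beta_n\}$ satisfy (C1) and Condition 2, and suppose that $\{\omega_n\}$ is comparable to a monotone sequence. Algorithm 3.1 converges strongly for all data satisfying Condition I, all other parameters satisfying Condition 1, and all starting points in the unit ball if and only if*

$$\sum_{n=1}^\infty\frac{R_n}{(S_n\log S_n)^2}=\infty.$$

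*Proof.* Necessity is Theorem 3.7. For sufficiency, note that $\mathcal S(\beta)=\sum\beta_n\omega_n/(S_n\log S_n)$. If the monotone sequence is nonincreasing, then $\min_{k\le n}\omega_k\asymp\omega_n$, so (3.4) holds. If it is nondecreasing, then $\inf\omega_n>0$, and (3.4) holds because $\sum\beta_n/(S_n\log S_n)=\infty$. Apply Theorem 3.5. $\square$

**Example 3.9.** The following formulas for $\beta_n$ are meant for large $n$.

(a) Let $\beta_n=n^{-p}$ with $1/2<p\le1$, or $\beta_n=1/(n\log n)$. Then $R_n\lesssim n\beta_n^2\lesssim\beta_nS_n$. Hence $\mathcal S(\beta)\lesssim\sum\beta_n/(S_n\log^2S_n)<\infty$, and strong convergence can fail.

(b) Let $\beta_n=n^{-1/2}(\log n)^{-q}$ with $q>1/2$. Condition 2 holds, $S_n\asymp n\beta_n$ and $R_n\asymp n\beta_n^2\log n$. So $\omega_n\asymp1$, and strong convergence is guaranteed.

(c) Let $\beta_n=n^{-1/2}\exp(-(\log\log n)^q)$ with $q>1$. Again Condition 2 holds and $S_n\asymp n\beta_n$. With $u=\log\log n$,

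$$R_n\asymp\int_u^\infty e^{v-2v^q}\,dv\asymp u^{1-q}\,n\beta_n^2\log n.$$

Thus $\omega_n\asymp(\log\log n)^{1-q}$, and the terms of $\mathcal S(\beta)$ are comparable to $(\log\log n)^{1-q}/(n\log n)$. Strong convergence is guaranteed exactly when $q\le2$.

### 3.3. General linear contractions

We now replace the projection $V_1$ by an arbitrary linear contraction $V$, in the simplest case of the method.

**Condition II.** There is one object of each kind. Conditions (L1) and (L2) hold with $Q_1=Q$, while $U_1=I$, $g_1=0$, and $V$ is a linear contraction. The parameters $\delta_n=\delta\in(0,1)$ and $\mu_n=\mu>0$ are constant, and $2\mu\|A\|^2\le1$.

Under this condition, Algorithm 3.1 is

$$x_{n+1}=T_nx_n,\qquad T_n=(I-B)(I-\alpha_nQ),\qquad B=\mu A^*(I-V)A.$$

Since $\langle Bx,x\rangle\ge\frac\mu2\|(I-V)Ax\|^2\ge\|Bx\|^2$, the operator $B$ is firmly nonexpansive and $\Gamma=\ker Q\cap\ker B$. The next theorem shows that even the successful steps of Example 3.9(b) and (c) can now fail.

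**Theorem 3.10.** *Let $\beta_n\in(0,1]$, and suppose that $\beta_n=\exp(-\varphi(\log n))$ for large $n$. Here $\varphi$ is $C^3$ on a half-line, $0<\inf\varphi'\le\sup\varphi'<1$, and $\varphi'',\varphi'''$ are bounded. For every $\delta\in(0,1)$ there are data satisfying Condition II, with $A=I$ and $\mu=1/4$, for which Algorithm 3.1 fails to converge strongly from some starting point.*

*Proof.* Absorbing a constant into $\varphi$, write $\alpha_n=a(\theta_n)$, where $a=e^{-\varphi}$ and $\theta_n=\log n$. Put $e_n=e(\theta_n)$. We consider only large $n$. The kernel

$$M(\theta,\eta)=-\kappa(\theta-\eta)\,\frac{e^{-\theta}-e^{-\eta}}{a(\theta)-a(\eta)}$$

is antisymmetric. With $r=\theta-\eta$, the fraction equals

$$e^{\varphi(\theta)-\theta}\;\frac{\int_0^1e^{\lambda r}\,d\lambda}{\int_0^1\varphi'(\theta-\lambda r)\,e^{\varphi(\theta)-\varphi(\theta-\lambda r)}\,d\lambda}.$$

The last quotient is bounded in $C^2$ on $|r|\le1$, uniformly in $\theta$. By Lemma 2.3, the vectors

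$$z_n=\mathcal DM(\theta_n,\cdot),\qquad w_n=-e'(\theta_n)/n-\alpha_nz_n$$

satisfy $\|z_n\|\lesssim1/(n\alpha_n)$ and $\|w_n\|\lesssim1/n$. As $\sup\varphi'<1$, we get $\sum(\alpha_n\|z_n\|^2+\|w_n\|^2)<\infty$.

Antisymmetry gives $\langle z_n,e_m\rangle+\langle e_n,z_m\rangle=0$. Also,

$$\langle w_n,e_m\rangle+\langle e_n,w_m\rangle=-\big(\tfrac1n-\tfrac1m\big)\kappa(\theta_n-\theta_m)-(\alpha_n-\alpha_m)M(\theta_n,\theta_m)=0.$$

Lemma 2.2 provides linear firmly nonexpansive operators with $Q(e_n+z_n)=z_n$ and $B_0(e_n+2w_n)=2w_n$. Take $V=I-2B_0$, so that $B=B_0/2$ and every $T_n$ is an invertible contraction.

We have $e_{n+1}=e_n-\alpha_nz_n-w_n+q_n$ with $q_n=O(n^{-3/2})$. With $d'$ as in (3.8),

$$T_n(e_n+d)-e_{n+1}=d'-\tfrac12B_0(d'-\alpha_nz_n-2w_n)-q_n.$$

Lemmas 2.1 and 2.4 finish the proof. $\square$

Nevertheless, deleting suitable blocks of steps restores strong convergence.

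**Theorem 3.11.** *Let $1/2<p<1$. There is a subsequence $\{\beta_n\}$ of $\{k^{-p}\}$ satisfying (1.2) such that Algorithm 3.1 converges strongly to $P_\Gamma x_1$ for all data and parameters satisfying Condition II.*

*Proof.* We build $\{\beta_n\}$ from consecutive blocks. The $j$th block starts at an index $n_j$ and consists of the numbers $k^{-p}$ with $K_j\le k\le K_j^2$. Since $n_j$ depends only on the earlier blocks, we can choose $K_j>K_{j-1}^2$ with

$$5^{n_j}K_j^{-(1-p)/4}\le1/j.$$

Each block has at least $K_j^2/2$ terms and sum at least $1/2$. So (1.2) holds.

Fix $j$, write $K=K_j$, and let $m$ be the last index of the $j$th block. Take a unit vector $v_{m+1}$ and define $v_n=T_n^*v_{n+1}$ for $n\le m$. Put

$$D_n=\|v_{n+1}-v_n\|,\qquad b_n=\|B^*v_{n+1}\|,\qquad c_n=\|Q^*(I-B^*)v_{n+1}\|.$$

Then $D_n\le b_n+\alpha_nc_n$, and Lemma 2.1 gives

$$b_n^2+\alpha_nc_n^2\le\|v_{n+1}\|^2-\|v_n\|^2\le2D_n.\tag{3.9}$$

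Hence $\sum\alpha_nc_n^2\le1$ and $\sum D_n^2\le2$. In particular, $D_n\le2/K$ at some index of the block.

The identity $v_n-v_{n-1}=T_{n-1}^*(v_{n+1}-v_n)+(T_n^*-T_{n-1}^*)v_{n+1}$ gives

$$D_{n-1}\le D_n+|\alpha_{n-1}-\alpha_n|\,c_n.$$

Summing within the block and using Cauchy–Schwarz, we obtain

$$D_{n_j}\lesssim K^{-1}+\Big(\sum_{k\ge K}k^{-p-2}\Big)^{1/2}\lesssim K^{-(1+p)/2}.$$

By (3.9), $b_{n_j}+c_{n_j}\lesssim K^{-(1-p)/4}$.

Let $\eta_n=\|B^*v_n\|+\|Q^*v_n\|$. Then $\eta_{n+1}\le2b_n+c_n$ and $D_n\le2\eta_{n+1}$. Consequently,

$$\eta_n\le\eta_{n+1}+2D_n\le5\eta_{n+1},\qquad\eta_1\lesssim5^{n_j}K^{-(1-p)/4}\le1/j.$$

As $v_{m+1}$ was arbitrary,

$$\|T_m\cdots T_1B\|+\|T_m\cdots T_1Q\|\lesssim1/j.$$

The $T_n$ are contractions, so their products tend strongly to zero on $\overline{\operatorname{ran}B+\operatorname{ran}Q}$. This space is $\Gamma^\perp$ by Lemma 2.1. On $\Gamma$ the products are the identity. $\square$

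## Conclusions

Linearity does not rescue the strong convergence statement of [5]. It fails with the customary steps $n^{-p}$, $1/2<p\le1$, even when the solution is unique. For the data of Condition I and the steps covered by Corollary 3.8, it holds exactly when the series (1.4) diverges. For general linear contractions it fails with all the smooth steps of Theorem 3.10, while under Condition II it holds for a thinned sequence. We have not characterized the successful step sequences without regularity assumptions, and we have not treated the self-adaptive Algorithm 3.2 of [5].
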